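# Divide-and-Conquer Matrix Completion over Finite Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $n\times n$ matrix of rank $r$ and algebraic coherence $\mu$ over a finite field $\mathbb F_q$ is determined by $O(\mu nr\log n)$ random entries. Whether it can be recovered from that many entries in polynomial time has been posed as an open problem. Adapting the Divide-Factor-Combine framework of Mackey, Talwalkar and Jordan, we show that it can, for every fixed field and rank and every $\mu$. When $\mu=n^{o(1)}$, the algorithm attains each matrix's own identifiability threshold, including the leading constant. For growing rank or field size, it needs about $q^{r-1}$ additional entries per row. We prove that exponential dependence on the rank is unavoidable both for low-degree estimators and for low-degree Gröbner basis computations. For fixed $q$ and bounded $\mu$, the algorithm and the two lower bounds meet at rank $(1+o(1))\log_q\log n$.

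## 1 Introduction

Over the real numbers, an incoherent low-rank matrix can be completed by convex optimization from nearly as few random entries as any method requires [5, 24]. Low-rank completion also arises over finite fields, for instance in index coding [4]. There convexity is unavailable, and the worst-case problem is NP-hard already at rank three [18]. The information-theoretic limits under random observations are nonetheless well understood [23, 24]. In particular, Yan et al. [24] proved that $O(\mu nr\log n)$ random entries determine a rank-$r$ matrix over any field, where $\mu$ is a field-free analogue of coherence. They asked whether recovery over $\mathbb F_q$ is possible in polynomial time at this rate [24, Sec. 6].

One natural approach is algebraic: find linear relations or vanishing minors among the observed entries, and use them to fill in others [12, 19]. Saunderson, Fazel and Hassibi [19] showed that this succeeds over $\mathbb F_2$ with a vanishing fraction of the entries. However, it relies on groups of rows being observed in common columns, which calls for polynomially many entries per row.

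A second approach maps field elements to real numbers. A binary matrix of rank $r$ has at most $2^r$ distinct rows, so it also has low real rank. If all row and column types are comparably frequent, results for block models apply [1, 25], and related ideas break certain pseudorandom generators [3, 16]. Algebraic coherence does not ensure such balance. For example, let $q=r=2$, let the row types $(1,0)$ and $(0,1)$ each occur about $n/2$ times, and let $(1,1)$ occur once. Treat the columns likewise. Then $\mu$ is bounded, but the real column space contains a standard basis vector, so exact real completion needs almost every entry.

We combine the two approaches using the key idea of Divide-Factor-Combine (DFC), due to Mackey, Talwalkar and Jordan [17]. Their observation is that a base algorithm need only be run on submatrices, because a few estimated columns determine the rest of the matrix by projection. They used it to gain speed. We use it to convert an *approximate* real-valued base algorithm into an *exact* finite-field algorithm. We prove three results.

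- **Recovery.** Polynomial time and $O(\mu nr\log n)$ entries suffice whenever $r^{14}(q^{r-1}+\log(\mu r))=O(\log n)$. This answers the question of [24] for every fixed field and rank (Cor. 8).
- **A low-degree barrier.** With fewer than $\min(q^{r-1}/2,\,n^{c})$ entries per row, for an absolute constant $c>0$, estimators of degree $n^{c}$ cannot predict a missing entry (Thm. 10).
- **An algebraic barrier.** With $\log n\le d\le q^{r-6}/8$ entries per row, polynomial calculus needs degree $\Omega(n/d^{17})$ to exclude any value of any missing entry (Thm. 11).

The last two results are unconditional but concern restricted classes of algorithms. For large rank they are evidence for a negative answer. They do not rule out every polynomial-time algorithm.

Sec. 2 describes the algorithm, and Sec. 3 previews the analysis. Secs. 4 and 5 state the recovery guarantees and the lower bounds, and Sec. 6 concludes. The proofs are in the appendices.

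**Notation.** We write $\mathbb F=\mathbb F_q$ and let $K=(q^r-1)/(q-1)$ be the number of lines through the origin in $\mathbb F^r$. Thus $q^{r-1}\le K<2q^{r-1}$. For a matrix $X$, $X_{(i)}$ is row $i$, $X^{(j)}$ is column $j$, and $X_{I,J}$ is a submatrix. Weights and distances of vectors are Hamming weights and distances. Logarithms are natural, and $C,C_1$ denote sufficiently large absolute constants.

## 2 The Framework over Finite Fields

### 2.1 Finite-Field Matrix Completion

Let $M\in\mathbb F^{n\times n}$ be a fixed matrix of known rank $r\ge2$. (Rank one is handled by propagating ratios of nonzero entries.) Each entry is revealed independently with probability $p$, and $\Omega$ is the set of revealed positions. We wish to output $M$ exactly.

A *batch of rate $p'$* reveals each entry independently with probability $p'$. Independent batches whose rates sum to at most $p$ can be simulated from $\Omega$. To do so, thin $\Omega$ to the rate of their union, and assign each surviving entry to a nonempty set of batches according to the appropriate conditional law. We use at most $4r^2$ auxiliary batches of a rate $p_0$ and one final batch of a rate $p_1$.

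### 2.2 Divide, Factor and Combine

Over $\mathbb F$ there is no orthogonal projection, and a uniform submatrix may miss a direction carried by few rows. We therefore modify the three steps of DFC.

**(D step) Divide adaptively.** Each subproblem consists of rows and columns that the current estimate fails to explain.

**(F step) Factor approximately.** A base algorithm estimates most entries of the subproblem. We keep one random row of its output.

**(C step) Combine by Hamming projection.** Each row is replaced by the vector, in the span of the kept rows, that best matches its observations.

Algorithm 1 carries out these steps along one dimension. It takes a tolerance $t$ and an *oracle* which, given a set $I$ of rows, returns an index $i\in I$ and an estimate of that row. The parameters $g,\beta,p_0,p_1$ are set in Thm. 7.

> **Algorithm 1:** Project$(X,t,\text{oracle})$
>
> Set $\mathcal S=\{0\}$. For passes $k=0,1,\dots,r$:
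> 1. Draw a fresh auxiliary batch. For each $i$, let $\hat X_{(i)}$ be a vector of $\mathcal S$ having the fewest disagreements with $X_{(i)}$ on this batch.
> 2. *Flag* the rows with more than $2p_0rt$ disagreements, and let $I$ be the set of flagged rows.
> 3. If $|I|\le g$ or $k=r$, return $\hat X$.
> 4. Obtain $(i,y)$ from oracle$(I)$, and replace $\mathcal S$ by $\mathcal S+\operatorname{span}(y)$.

The full algorithm nests two copies of this procedure.

> **Algorithm 2:** DFC-FF
>
> Row$_J(I)$: run the base algorithm on $M_{I,J}$ with a fresh auxiliary batch. Return a uniformly random $i\in I$ and row $i$ of the estimate.
>
> Column$(J)$: run Project$(M_{[n],J},\,\beta|J|,\,\text{Row}_J)$. Return a uniformly random $j\in J$ and column $j$ of the output.
>
> 1. Set $\hat M^\top=$ Project$(M^\top,\,2g,\,\text{Column})$.
> 2. Using the final batch, project each column of $M$ onto the column space of $\hat M$. Call the result $\tilde M$.
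> 3. Using the same batch, project each row of $M$ onto the row space of $\tilde M$, and return the result.

### 2.3 Running Time

DFC-FF calls the base algorithm at most $r^2$ times and uses at most $(r+1)+r(2r+1)\le4r^2$ auxiliary batches. Each projection enumerates a space of at most $q^r$ vectors, and different rows can be projected in parallel. The work outside the base algorithm is therefore $q^r\operatorname{poly}(n)$ field operations.

## 3 Roadmap of the Analysis

### 3.1 Assumptions on the Spread of Information

What obstructs completion over a general field is a sparse vector in the row or column space.

**Definition 1 (Distance).** $h(M)$ is the least weight of a nonzero vector in the row space or the column space of $M$.

**Definition 2 (Algebraic Coherence [24]).** Let $L$ be the minimum of $|\operatorname{supp}\mathcal D|/\dim\mathcal D$ over nonzero subspaces $\mathcal D$ of the row space or the column space. Then $\mu=n/(rL)$.

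Clearly $L\le h(M)\le rL$. We state our guarantees in terms of any known lower bound $h\le h(M)$, such as $h=n/(\mu r)$. The usual coupon-collector argument supplies a benchmark for each individual matrix.

**Proposition 3 (Necessary Rate).** Fix $\epsilon>0$. If $p\to0$ and $p\,h(M)\le(1-\epsilon)\log n$, then with probability $1-o(1)$ another matrix of rank at most $r$ agrees with $M$ on $\Omega$.

### 3.2 A Prototypical Bound

The following special case of Cor. 8 and Thms. 10 and 11 shows how the results fit together.

**Prototype.** Fix $q$, $\gamma>0$, $\epsilon\in(0,1)$ and $A\ge1$, and let $n\to\infty$.

1. If $r\le(1-\gamma)\log_q\log n$ and $\mu=O(1)$, then DFC-FF recovers $M$ in polynomial time, with probability at least $1-\epsilon$, at the rate $p=(1+2\epsilon)\log n/h(M)$.
2. If $(1+\gamma)\log_q\log n\le r\le n^{1/200}$ and $pn^2=Anr\log n$, then neither estimators nor algebraic derivations of degree $n^{1/50}$ can determine a missing entry of a random rank-$r$ matrix. Such a matrix has $\mu\le3$ with high probability.

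The recovery proof has three steps.

1. *Bound the error of adaptive projection.* If the oracle is usually accurate, the errors of Algorithm 1 are confined to a few rows and columns (Lem. 4).
2. *Bound the error of the base algorithm.* About $K$ observations per row suffice to estimate most entries of any rank-$r$ matrix (Lem. 5).
3. *Combine the bounds.* Two levels of projection leave far fewer than $h$ corrupted rows and columns, and the final batch removes them (Thm. 7).

## 4 Distance-based Analysis of Recovery

### 4.1 Adaptive Projection Analysis

Call an oracle *$(t,\delta)$-accurate* if it behaves as follows on every $I$ with $|I|>g$, conditionally on the past. It returns a uniformly random $i\in I$, and with probability at least $1-\delta$ its vector is within distance $t$ of $X_{(i)}$.

**Lemma 4 (Adaptive Projection).** Let $X$ have rank at most $r$ and at most $n$ rows. Suppose that the oracle is $(t,\delta)$-accurate and that $p_0rt\ge3\log(q^rn/(\delta g))$. Then, with probability at least $1-4r\delta$, the output of Algorithm 1 equals $X$ after deleting at most $2g$ rows and $6r^2t$ columns.

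This lemma plays the role of the column projection bound in [17]. Growing a basis by testing sampled entries follows Krishnamurthy and Singh [14], who may query a new column in full. Here the sampling is passive, so new vectors must be estimated. The proof is in App. B.

### 4.2 Base Algorithm Guarantees

Our first base algorithm applies the max-norm estimator of Srebro and Shraibman [22] to each multiplicative character of the matrix. Multiplicative characters give rank $K$, whereas additive characters would give rank $q^r$.

**Lemma 5 (Character Lift).** Let $X\in\mathbb F^{a\times b}$ have rank at most $r$. From one batch of rate $p_0$, an algorithm running in time $\operatorname{poly}(a,b,K)$ outputs a matrix whose expected fraction of wrong entries is at most
$$160\sqrt{K/(p_0\min(a,b))}.$$

The second uses fewer samples and more time.

**Lemma 6 (Blockwise Search).** In the same setting, let $\eta\in(0,1)$ and suppose that
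$$s=\left\lceil\frac{8r\log q+2\log(2/\eta)}{\eta p_0}\right\rceil\le\min(a,b).$$
Then $q^{4rs}\operatorname{poly}(a,b)$ field operations suffice to make the expected fraction of wrong entries at most $\eta$.

Neither lemma assumes anything about the distance or coherence of $X$. Both are proved in App. C.

### 4.3 Master Theorem

Any base algorithm that is correct on most entries now yields exact recovery.

**Theorem 7 (Master Theorem).** Let $\epsilon\in(0,1]$ and $0<h\le h(M)$. Set
$$g=\frac{\epsilon^2h}{192r^2},\qquad \beta=\frac{\epsilon}{100r^3},\qquad \eta=\frac{\epsilon^2}{10^4r^5},\qquad p_1=\frac{1+\epsilon}{h}\log\frac{4nq^r}{\epsilon}.$$
Choose $p_0$ so that
$$p_0g\ge\frac{300r^2}{\epsilon}\log\frac{100r^2q^rn}{\epsilon g}.\tag{1}$$
Suppose that, on every submatrix of $M$ with both sides larger than $g$, the base algorithm has expected error fraction at most $\eta$ at rate $p_0$. If $p\ge p_1+4r^2p_0$, then DFC-FF returns $M$ with probability at least $1-\epsilon$.

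Kelner et al. [11] also pass from partial to full completion. Their argument is over the reals and relies on the conditioning of the singular subspaces. The proof of Thm. 7, given in App. D, uses only distance.

### 4.4 Consequences for Exact Completion

Combining Thm. 7 with Lem. 5 gives our main recovery result.

**Corollary 8 (Polynomial-Time Completion).** Let $\epsilon\in(0,1]$ and $0<h\le h(M)$. If
$$ph\ \ge\ (1+\epsilon)\log n+Cr^{14}\epsilon^{-6}\Big(q^{r-1}+\log\frac nh\Big),$$
then DFC-FF recovers $M$ with probability at least $1-\epsilon$ in time $n^{O(1)}$, where the exponent is an absolute constant.

Take $h=n/(\mu r)$ and fix $\epsilon$. The expected number of entries is then
$$O\big(\mu nr\,[\log n+r^{14}(q^{r-1}+\log(\mu r))]\big).$$
Since $\mu r\le n$, this is $O(\mu nr\log n)$ for every fixed $q$ and $r$, whatever the value of $\mu$. Now take $h=h(M)$. Whenever the second term in Cor. 8 is $o(\log n)$, the rate matches Prop. 3 to first order. We have not tried to optimize the powers of $r$.

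Using Lem. 6 instead removes the term $q^{r-1}$ at the cost of running time.

**Corollary 9 (Time–Sample Tradeoff).** If $ph\ge C(\log n+r^{10}\log(qn/h))$, then DFC-FF recovers $M$ with probability at least $0.9$ in time $\operatorname{poly}(n)\exp(O(r^9\log^2q/p))$.

Both corollaries are proved in App. E.

## 5 Analysis of Computational Barriers

We now ask whether the term $q^{r-1}$ can be avoided efficiently. Low-degree bounds alone would be weak evidence for a noiseless algebraic problem, because they do not account for Gaussian elimination. We therefore treat analytic and algebraic methods separately. Throughout this section, $d=pn$.

### 5.1 Low-Degree Estimators

Let $M_{ij}=u_i\cdot v_j$, where the $u_i$ and $v_j$ are independent and uniform on $\mathbb F^r\setminus\{0\}$. For a fixed $x\ne0$, each $u_i\cdot x$ is nonzero with probability at least $1/2$. By Hoeffding's inequality, $M$ has rank $r$ and $h(M)\ge n/3$, and hence $\mu\le3$, with probability at least $1-2q^re^{-n/18}$.

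For each position $e\ne(1,1)$, let $Y_e=M_e$ if $e\in\Omega$, and $Y_e=\star$ otherwise. A real function of $Y$ has *coordinate degree* at most $D$ if it is a sum of functions that each depend on at most $D$ positions. This class contains all degree-$D$ polynomials in any entrywise real encoding of the data. Such classes are the standard model for spectral and local methods [20, 21].

**Theorem 10 (Low-Degree Barrier).** Let $1\le d\le K/2$ and $D\ge1$. For every $\varphi:\mathbb F\to[-1,1]$ and every $f$ of coordinate degree at most $D$,
$$\mathbb E\big(f(Y)-\varphi(M_{11})\big)^2\ \ge\ \operatorname{Var}\varphi(M_{11})-\frac{CD^{17}d^{48}}{n}.$$

When the last term is $o(1)$, such an estimator does asymptotically no better than a constant. Conversely, Lem. 5 predicts 99% of the entries once $d\ge CK$. The threshold is thus located within an absolute constant factor, uniformly in $q$ and $r$, as long as $K$ is at most a small power of $n$.

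Up to a constant, $K$ is the Kesten–Stigum threshold of the associated labelled block model [9]. Lower bounds of this kind are known for ordinary block models [6, 21]. The proof in App. F follows the dual-certificate strategy of Sohn and Wein [21], with a certificate adapted to noiseless observations.

### 5.2 Algebraic Elimination

Consider the equations
$$u_i\cdot v_j-M_{ij}=0\qquad((i,j)\in\Omega)\tag{2}$$
in the unknown coordinates of $u_i,v_j\in\mathbb F^r$, together with the field equations $x^q-x=0$. A *polynomial calculus* derivation [7] starts from these polynomials, and repeatedly forms linear combinations or multiplies by a variable. Its degree is the largest degree that appears. A *refutation* is a derivation of $1$. This system models linearization and degree-bounded Gröbner basis computation.

**Theorem 11 (Algebraic Barrier).** Let $\log n\le d\le q^{r-6}/8$ and $1\le D\le n/(Cd^{17})$. With probability $1-o(1)$ over $\Omega$, the following holds for every matrix $M$, every $(i,j)\notin\Omega$ and every $c\in\mathbb F$. The system (2), with the equation $u_i\cdot v_j-c=0$ added, has no refutation of degree $D$.

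In particular, no missing entry can be derived in degree $D$. The bound also applies, with $D/2$ in place of $D$, when the unknowns are the matrix entries and all $(r+1)\times(r+1)$ minors are taken as equations. Indeed, substituting $u_i\cdot v_j$ for entry $(i,j)$ doubles degrees and makes the minors vanish identically. The form $n/\operatorname{poly}(d)$ parallels the exponent $\operatorname{poly}(r,\log q)\,n/d$ achieved in Cor. 9.

The proof in App. G uses the reduction operator of Alekhnovich and Razborov [2] and adapts the closure and substitution argument of Conneryd et al. [8] for graph colouring. Their bound decays exponentially with the average degree, which would be vacuous for $d\ge\log n$. We obtain polynomial dependence by excluding a private subspace from the domain of each row.

## 6 Conclusions

Running an approximate base algorithm on submatrices and combining its outputs by projection gives exact polynomial-time completion at the information-theoretic rate, for every fixed finite field and rank. For a fixed field and bounded coherence, the guarantee extends to rank $(1-\gamma)\log_q\log n$. Just beyond that rank, both low-degree estimation and low-degree elimination fail at the same rate.

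Two questions remain. Can hardness at large rank be based on a standard assumption, such as learning parity with noise? Can the factor $r^{14}$ in Cor. 8 be removed?

## A Proof of Proposition 3: Necessary Rate

By symmetry, suppose that the column space contains a vector $x$ of weight $h(M)$. Each column independently has no observation in $\operatorname{supp}x$ with probability $(1-p)^{h(M)}$, which is at least $n^{-1+\epsilon/2}$ for large $n$. With probability $1-o(1)$, some column has none. Adding $x$ to that column changes no observed entry and does not increase the rank. ∎

## B Proof of Lemma 4: Adaptive Projection

Put $f=rt$. In a given pass, call row $i$ *misled* if some $y\in\mathcal S$ satisfies one of the following:

- $y$ is within distance $f$ of $X_{(i)}$ but has more than $2p_0f$ disagreements on the batch;
- $y$ is at distance at least $4f$ from $X_{(i)}$ but has at most $2p_0f$ disagreements on the batch.

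The batch is independent of $\mathcal S$, and $|\mathcal S|\le q^r$. By the Chernoff bounds, a row is misled with probability at most $q^re^{-p_0f/3}\le\delta g/n$. The expected number of misled rows in a pass is therefore at most $\delta g$.

Each of the following events has probability at most $\delta$ in any one pass:

- more than $g$ rows are misled;
- the oracle is called and selects a misled row (recall that $|I|>g$);
- the oracle returns a vector with more than $t$ errors.

There are at most $r+1$ passes and $r$ calls. Hence none of these events occurs, with probability at least $1-(3r+1)\delta\ge1-4r\delta$. Assume this from now on.

Let $(i_1,y_1),\dots,(i_k,y_k)$ be the oracle outputs so far. Let $F$ be the union of the supports of the vectors $y_s-X_{(i_s)}$, so that $|F|\le f$. Any row in the span of $X_{(i_1)},\dots,X_{(i_k)}$ is within distance $f$ of $\mathcal S$, and so is flagged only if it is misled. The selected rows are therefore linearly independent. If pass $r$ is reached, they span the row space, and at most $g$ rows are flagged. Thus, whenever the algorithm returns, all but $2g$ rows are neither flagged nor misled.

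For such a row, $\hat X_{(i)}=\sum_sc_sy_s$ is at distance less than $4f$ from $X_{(i)}$. The vector $X_{(i)}-\sum_sc_sX_{(i_s)}$ then lies in the row space and has weight less than $5f$. The row-space vectors of weight less than $5f$ are spanned by at most $r$ of their number. Their supports therefore lie in one set $F'$ of size at most $5rf$. Hence $\hat X_{(i)}=X_{(i)}$ outside $F\cup F'$, a set of size at most $6r^2t$. ∎

## C Proofs of Lemmas 5 and 6: Base Algorithms

### C.1 Character Lift

The max-norm $\|Z\|_{\max}$ is the minimum, over real factorizations $Z=AB^\top$, of the largest row norm of $A$ times the largest row norm of $B$. We use two standard facts.

- A real matrix of rank $k$ with entries in $[-1,1]$ has max-norm at most $\sqrt k$ [15].
- By Grothendieck's inequality, $\langle A,Z\rangle\le2\|Z\|_{\max}\max_{x,y}x^\top Ay$, where $x$ and $y$ range over sign vectors.

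Let $\psi$ be a character of $\mathbb F^\times$, extended by $\psi(0)=0$, and write $X_{ij}=u_i\cdot v_j$. Proportional vectors $u_i$ give proportional rows of the entrywise image $\psi(X)$, and $u_i=0$ gives a zero row. Thus $\psi(X)$ has complex rank at most $K$. Its real and imaginary parts have rank at most $2K$, and hence max-norm at most $R=\sqrt{2K}$.

Let $Y$ be one of these parts, let $\omega_{ij}$ indicate the batch, and put $\rho=\sqrt{K/(p_0\min(a,b))}$. Let $\hat Z$ minimize $\sum\omega_{ij}|Z_{ij}-Y_{ij}|$ subject to $\|Z\|_{\max}\le R$. This is a semidefinite program with optimal value zero. Let $\sigma_{ij}$ be independent random signs. Then
$$
\begin{aligned}
p_0\,\mathbb E\sum|\hat Z_{ij}-Y_{ij}|
&\le\mathbb E\sup_Z\sum(p_0-\omega_{ij})|Z_{ij}-Y_{ij}|\\
&\le2\,\mathbb E\sup_Z\sum\sigma_{ij}\omega_{ij}Z_{ij}\\
&\le4R\,\mathbb E\max_{x,y}\sum\sigma_{ij}\omega_{ij}x_iy_j\\
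&\le4R\sqrt{2p_0ab\,(a+b)\log2}.
\end{aligned}
$$
The second line uses symmetrization and contraction, and the third uses Grothendieck's inequality. The last is the maximal inequality for $2^{a+b}$ sub-Gaussian sums, followed by Jensen's inequality.

The expected mean absolute error is thus below $9.5\rho$. Solving the program to inverse-polynomial accuracy keeps it below $10\rho$. After clipping to $[-1,1]$, the expected mean squared error is at most $20\rho$. Combining the two parts gives an estimate of $\psi(X)$ with expected mean squared error at most $40\rho$.

Give $\mathbb C^{q-1}$ the inner product that averages over characters. The vectors $(\psi(c))_\psi$ are orthonormal for $c\ne0$, and the vector for $c=0$ is zero. They are therefore at mutual distance at least $1$. Decode each entry to the nearest of them. A wrong decision requires squared error at least $1/4$, so the expected error fraction is at most $160\rho$. ∎

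### C.2 Blockwise Search

Partition $X$ into blocks with side lengths in $[s,2s)$. In each block, output any matrix of rank at most $r$ that is consistent with the batch. There are at most $q^{4rs}$ candidates. A candidate that is wrong on more than an $\eta/2$ fraction of the block is consistent with probability at most
$$e^{-p_0\eta s^2/2}\le q^{-4rs}\eta/2.$$
The expected error fraction in each block is therefore at most $\eta$. ∎

## D Proof of Theorem 7: Master Theorem

**Inner projection.** Put $\delta_1=\eta/\beta=\epsilon/(100r^2)$, and let $|J|>g$. By Markov's inequality, Row$_J$ is $(\beta|J|,\delta_1)$-accurate for $M_{[n],J}$. Condition (1) states that
$$p_0r\beta g\ge3\log\big(q^rn/(\delta_1g)\big),$$
so Lem. 4 applies. A uniformly random column of the output has more than $2g$ errors with probability at most
$$4r\delta_1+6r^2\beta=\frac{\epsilon}{10r}=:\delta_2 .$$
Hence Column is a $(2g,\delta_2)$-accurate oracle for $M^\top$.

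**Outer projection.** Condition (1) also permits Lem. 4 with $t=2g$ and $\delta=\delta_2$. Put $z=\epsilon/4$. With probability at least $1-0.4\epsilon$, we have $\hat M_{S,T}=M_{S,T}$ for sets $S,T$ satisfying
$$|S^c|\le12r^2g=z^2h,\qquad |T^c|\le2g.$$
Both numbers are below $h(M)$, so $M_{S,T}$ has rank $r$. Since $\hat M$ has rank at most $r$, restriction to $S$ maps its column space bijectively onto that of $M_{S,[n]}$.

**Final batch.** Let $y_j$ be the unique vector in the column space of $\hat M$ that agrees with $M^{(j)}$ on $S$. Its disagreements with $M^{(j)}$ lie in $S^c$. Any other vector $y$ in this space disagrees with $M^{(j)}$ in at least $(1-z^2)h$ positions of $S$.

Let $A$ count the observed positions among these disagreements, and let $B$ count the observed positions of column $j$ in $S^c$. The two counts are independent, and $y$ can be selected only if $A\le B$. We have
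$$
\begin{aligned}
\mathbb P(A\le B)\le\mathbb Ez^{A-B}
&\le\exp\!\big(-p_1h\,[(1-z^2)(1-z)-z^2(1/z-1)]\big)\\
&\le e^{-p_1h(1-2z)}\le\frac{\epsilon}{4nq^r},
\end{aligned}
$$
because $(1+\epsilon)(1-\epsilon/2)\ge1$. A union bound over $j$ and $y$ gives $\tilde M=[y_1,\dots,y_n]$, except with probability $\epsilon/4$. This matrix has rank at most $r$ and agrees with $M$ on the rows in $S$, so it has the same row space as $M$.

Except with probability $nq^re^{-p_1h}\le\epsilon/4$, the observed positions of every row meet the support of every nonzero vector in this row space. On that event, Step 3 returns $M$. The failure probabilities sum to less than $\epsilon$. ∎

## E Proofs of Corollaries 8 and 9: Exact Completion

For Cor. 8, take
$$p_0=C_1r^{10}\epsilon^{-4}\big(K+\log(n/h)\big)/g.$$
Lem. 5 gives expected error at most $160\sqrt{K/(p_0g)}\le\eta$. Since $r\ge2$, we have $q^r\le K^2$, and (1) follows. The total rate $p_1+4r^2p_0$ is within the stated bound. Finally, $p\le1$ and $h\le n$ force $K\le n$ and $q^r\le n^2$, so the running time is $n^{O(1)}$.

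For Cor. 9, take $\epsilon=0.1$ and $p_0=p/(8r^2)$. The hypothesis gives both $p_1\le p/2$ and (1). In Lem. 6 we have $s=O(r^8\log q/p)$, which the hypothesis makes at most $g$. The running time is $q^{4rs}\operatorname{poly}(n)$ field operations. ∎

## F Proof of Theorem 10: Low-Degree Barrier

We may assume that $p\le1/4$, since otherwise the claim is trivial. Put
$$e_0=(1,1),\qquad \phi=\varphi(M_{11})-\mathbb E\varphi(M_{11}),\qquad Q=q^r-1,\qquad \lambda=\frac3{2K},\qquad \bar d=\frac d{1-p}.$$
Then $|\phi|\le2$ and $1\le\bar d\le1/\lambda$. Since $K\ge3$, we also have $Q\le K^2\le\lambda^{-4}$. We regard positions as edges of a bipartite graph, and entries as edge labels.

### F.1 A Dual Certificate

For edge sets not containing $e_0$, define
$$F_S=\mathbb E[\phi\mid M_S],\qquad \Delta_T=\sum_{S\subseteq T}(-1)^{|T\setminus S|}F_S.$$
Let $\omega_e$ indicate $e\in\Omega$, and set
$$H=\sum_{|T|\le D}\Delta_T\prod_{e\in T}\frac{\omega_e-p}{1-p}.$$
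Every $f$ of coordinate degree at most $D$ is a sum of terms $f_S(M_S)\prod_{e\in S}\omega_e$ with $|S|\le D$. For one such term, Möbius inversion gives
$$\mathbb E[fH]=p^{|S|}\,\mathbb E\Big[f_S\sum_{T\subseteq S}\Delta_T\Big]=p^{|S|}\,\mathbb E[f_SF_S]=\mathbb E[f\phi].$$
By linearity this holds for all $f$ in the class. Consequently,
$$\mathbb E(f-\phi)^2\ge\mathbb E\phi^2-\mathbb EH^2,\qquad \mathbb EH^2=\sum_{|T|\le D}(\bar d/n)^{|T|}\,\mathbb E\Delta_T^2.\tag{3}$$

### F.2 Contributing Graphs

The group $GL_r(\mathbb F)$ acts by $u\mapsto Gu$ and $v\mapsto G^{-\top}v$. This action preserves labels and is transitive on nonzero vectors. The labels of any graph are therefore independent of the vector at any single vertex. It follows that
$$F_S=F_{S\setminus B}\quad\text{if } B\subseteq S\text{ shares at most one vertex with }(S\setminus B)\cup\{e_0\}.\tag{4}$$
Also $\Delta_\emptyset=0$. Thus $\Delta_T=0$ unless $T$ is nonempty and $T\cup\{e_0\}$ is 2-connected.

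For such a $T$, let $t=|T|$, let $v$ be the number of vertices, and let $k=t-v+2$. Then $1\le k\le t$. Call a vertex a *branch vertex* if it is an endpoint of $e_0$ or has degree at least three in $T\cup\{e_0\}$. The degrees in excess of two sum to $2k-2$, so the number of branch vertices is $b\le2k$. The set $T$ decomposes into $m=b+k-2\le3k$ internally disjoint paths between branch vertices.

We can specify $T$ by giving $b$, the endpoints and lengths of the paths, and the $v-2$ vertices outside $e_0$. For given $t\le D$ and $k$, the number of choices is at most
$$2k\,(4k^2t)^{3k}\,n^{t-k}\le(2D)^{10k}n^{t-k}.\tag{5}$$

### F.3 Decay along a Path

Let $\pi_c=\mathbb P(u\cdot v=c)$. Thus $\pi_0=(q^{r-1}-1)/Q$, and $\pi_c=q^{r-1}/Q$ for $c\ne0$. Define symmetric stochastic matrices, indexed by nonzero vectors, by
$$A_c(u,v)=\mathbf 1\{u\cdot v=c\}/(Q\pi_c).$$
Counting the solutions $v$ of $u\cdot v=u'\cdot v=c$, separately for equal, proportional and independent $u,u'$, gives
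$$\sum_c\pi_cA_c^2=\frac{(q-1)I+\theta N+(1-\theta)J}{Q},\qquad\theta=\frac{q-1}{q^r-q}\le\frac12 .$$
Here $J$ is the all-ones matrix, and $N$ indicates the pairs lying on a common line, so $N$ has norm $q-1$. With $\bar A_c=A_c-J/Q$, the matrix $\sum_c\pi_c\bar A_c^2$ therefore has norm at most $(1+\theta)/K\le\lambda$.

Consider a path $P$ of length $\ell$. Given the vectors $z,z'$ at its endpoints, the labels $c_1,\dots,c_\ell$ have probability
$$\big(1+\Gamma_P(z,z')\big)\prod_s\pi_{c_s},\qquad \Gamma_P=Q\,\bar A_{c_1}\cdots\bar A_{c_\ell},\qquad 0\le1+\Gamma_P\le Q.$$
Let $a_P=\max_{z,z'}|\Gamma_P(z,z')|$, and let $\mathbb E_0$ denote expectation under independent labels with law $\pi$. Each factor $\bar A_{c_s}$ multiplies the expected squared Frobenius norm by at most $\lambda$. Hence
$$\mathbb E_0\,a_P^2\le Q^3\lambda^\ell.\tag{6}$$

### F.4 Combining the Paths

By (4), an incomplete path does not affect $F_S$. The signs of the proper subsets of a path sum to $-1$. Summing over sets $\sigma$ of complete paths and applying Bayes' rule gives
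$$\Delta_T=\sum_\sigma(-1)^{m-|\sigma|}\,\frac{\mathbb E_z\big[\phi\prod_{P\in\sigma}(1+\Gamma_P)\big]}{\mathbb E_z\big[\prod_{P\in\sigma}(1+\Gamma_P)\big]}.$$
Here $\mathbb E_z$ averages over independent uniform nonzero vectors at the branch vertices. The denominators are almost surely positive.

Let $\mathcal P$ be the set of paths of length greater than 16. We claim that
$$|\Delta_T|\le4\cdot2^m\prod_{P\in\mathcal P}8m\,a_P.\tag{7}$$
If some $a_P=0$, then $\Delta_T=0$, so assume otherwise. Call $P\in\mathcal P$ *weak* if $a_P\le1/(8m)$. Fix which non-weak paths belong to $\sigma$, and absorb their factors into a probability measure $\nu$ on the branch vectors. Consider
$$\Phi(w)=\frac{\mathbb E_\nu\big[\phi\prod_{P\text{ weak}}(1+w_P\Gamma_P)\big]}{\mathbb E_\nu\big[\prod_{P\text{ weak}}(1+w_P\Gamma_P)\big]}$$
on the complex polydisc $|w_P|\le R_P:=1/(4ma_P)$, noting that $R_P\ge2$. There the product is within $e^{1/4}-1<1/3$ of one. So $\Phi$ is analytic and $|\Phi|\le4$.

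The alternating sum of $\Phi$ over zero-one vectors $w$ equals the sum of its Taylor coefficients in which every exponent is positive. By Cauchy's estimate, this is at most
$$4\prod_{P\text{ weak}}(R_P-1)^{-1}\le4\prod_{P\text{ weak}}8m\,a_P$$
in absolute value. There are at most $2^m$ choices for the non-weak paths, and $8ma_P>1$ for the non-weak members of $\mathcal P$. This proves (7).

The labels on the paths in $\mathcal P$ have density at most $Q^{|\mathcal P|}$ with respect to independent labels. Writing $\ell_P$ for the length of $P$, we obtain from (6), (7) and $Q^4\le\lambda^{-16}$ that
$$\mathbb E\Delta_T^2\le16\,(256m^2)^m\prod_{P\in\mathcal P}\lambda^{\ell_P-16}.$$
Since $\bar d\lambda\le1$ and $m\le\min(D,3k)$, this gives
$$\bar d^{\,t}\,\mathbb E\Delta_T^2\le16\,(256D^2\bar d^{\,16})^{3k}.$$
Substituting this bound and (5) into (3) yields
$$\mathbb EH^2\le16D\sum_{k\ge1}x^k,\qquad x=2^{34}D^{16}\bar d^{\,48}/n.$$
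If $x\le1/2$, the right side is at most $32Dx$, as required. If $x>1/2$, the theorem is trivial for large $C$. ∎

## G Proof of Theorem 11: Algebraic Barrier

Let $G$ be the bipartite graph consisting of $\Omega$ and the added edge. We show that the equations $u_i\cdot v_j=y_{ij}$ on $G$ have no refutation of degree $D$, whatever the labels $y_{ij}$. Write $e(U)$ for the number of edges inside a vertex set $U$.

### G.1 Sparsity

Put $s_0=n/(12^{15}d^{16})$. For large $C$, the hypothesis gives $s_0\ge400Dd$, so $s_0\to\infty$. The probability that some $v\le s_0$ vertices span more than $16v/15$ edges of $\Omega$ is at most
$$\sum_{v\le s_0}\Big(\frac{2en}{v}\Big)^v\Big(\frac{vd}{n}\Big)^{16v/15}\le\sum_{v\le s_0}\Big[\frac12\Big(\frac v{s_0}\Big)^{1/15}\Big]^v\le2s_0^{-1/15}.$$
By the Chernoff bound, all degrees in $\Omega$ are at most $7d$, except with probability $2n\cdot2^{-7d}$. So with probability $1-o(1)$, for every added edge, $G$ has maximum degree at most $8d$ and
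$$e(U)\le\tfrac{16}{15}|U|+1\qquad\text{whenever }|U|\le s_0.\tag{8}$$
In particular, every nonempty subgraph on at most $s_0$ vertices has a vertex of degree at most two.

### G.2 Closed Sets

Call a vertex set $W$ *closed* if it satisfies two conditions:

1. it contains all neighbours of each of its columns;
2. it contains every non-backtracking walk of length at most six that starts and ends in $W$.

The empty set is closed, and intersections of closed sets are closed. Each set $A$ therefore has a least closed superset $\operatorname{cl}(A)$.

**Lemma 12.** If $|A|\le D+1$, then $|\operatorname{cl}(A)|\le s_0$.

*Proof.* Put $D'=D+1$ and $A_0=A$. Let $W_k$ consist of $A_k$ and all neighbours of its columns, so that $W_k$ satisfies condition 1. If it violates condition 2, there is an offending walk whose interior is nonempty and disjoint from $W_k$. Add the vertices of this walk to $A_k$ to form $A_{k+1}$.

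Suppose that the walk has $s\le5$ distinct interior vertices. After contracting $W_k$ to a point, it is a closed walk whose consecutive edges are distinct. No tree contains such a walk, so it uses at least $s+1$ edges, all of them new. Any endpoint not already in $A_k$ also brings an edge to a column of $A_k$. Hence
$$|A_k|\le D'+7k,\qquad e(A_k)-|A_k|\ge k-D'.$$
At $k=2D'+2$ these inequalities contradict (8). The process therefore ends with a closed set of size at most $(15D'+7)(8d+1)\le400Dd$. ∎

### G.3 Extending Solutions

We assign to each row $i$ a three-dimensional subspace $E_i\subset\mathbb F^r$ such that $|E_i\cap E_{i'}|\le q$ whenever distinct rows $i,i'$ share a column. The following construction is standard [13]. Fix a three-dimensional $\mathbb F$-subspace $V\subset\mathbb F_{q^{r-3}}$, identify $\mathbb F^r$ with $V\times\mathbb F_{q^{r-3}}$, and consider
$$\{(x,\ \alpha x+\alpha' x^q):x\in V\},\qquad\alpha,\alpha'\in\mathbb F_{q^{r-3}}.$$
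Any two of these subspaces meet in at most $q$ points, and there are $q^{2(r-3)}\ge(8d)^2$ of them. Each row shares a column with fewer than $(8d)^2$ other rows, so a greedy assignment succeeds.

Fix a nonzero linear functional $\ell_i$ on each $E_i$. From now on, $u_i$ is restricted to $\mathbb F^r\setminus E_i$, while $v_j$ ranges over $\mathbb F^r$.

**Lemma 13.** Let $W$ be closed, with $W\subseteq U$ and $|U|\le s_0$. One can replace each row vector in $U\setminus W$ by a constant, and each column vector in $U\setminus W$ by a constant or a function of a single row vector in $W$, so that every equation inside $U$ but not inside $W$ holds identically.

*Proof.* Let $B_1$ be the set of columns outside $W$ that are adjacent to $W$. Let $B_2$ be the set of rows outside $W$ that are adjacent to $B_1$. Condition 2, applied to walks of lengths two, four and six, gives three facts:

- each $j\in B_1$ has a unique neighbour $i(j)$ in $W$;
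- each row in $B_2$ has a unique neighbour in $B_1$;
- each column outside $W\cup B_1$ has at most one neighbour in $B_2$.

Let $i'\in B_2$ have neighbour $j\in B_1$, and write $i=i(j)$. Choose $u_{i'}\in E_i\setminus E_{i'}$ with $\ell_i(u_{i'})=y_{i'j}$. This is possible because the level set has $q^2>q$ points.

For $j\in B_1$ and $i=i(j)$, choose $v_j$ as a function of $u_i$ so that
$$x\cdot v_j=\ell_i(x)\ \text{ for all }x\in E_i,\qquad u_i\cdot v_j=y_{ij}.$$
This is possible because $u_i\notin E_i$. All equations at columns of $B_1$ now hold.

The remaining set $U'=U\setminus(W\cup B_1\cup B_2)$ has no edges to $W\cup B_1$. By (8), it can be ordered so that each vertex has at most two earlier neighbours in $U'$. Counting $B_2$ as earlier, each vertex has at most three earlier neighbours.

Assign constants in this order, maintaining the invariant that the assigned neighbours of each unassigned vertex of $U'$ carry linearly independent vectors. The invariant holds initially, since the vectors on $B_2$ are nonzero. The next vertex must satisfy at most three independent linear equations, which leaves at least $q^{r-3}$ choices. Preserving the invariant excludes at most $8dq^2$ of them, and the domain restriction excludes at most $q^3$. Since
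$$q^{r-3}\ge8dq^3>8dq^2+q^3,$$
a valid choice remains. ∎

### G.4 The Reduction Operator

View polynomials as $\mathbb F$-valued functions on the product of the restricted domains. The field equations then vanish. For each vertex, fix a basis of the functions on its domain that contains the constant $1$. A *term* is a product of such basis functions, and its *support* is the set of vertices with a nonconstant factor.

Give rows weight one and columns weight two. Order terms by the total weight of their supports, breaking ties in a fixed way.

Let $\mathcal A_U$ be the space of functions of the vectors in $U$. Let $I_U\subseteq\mathcal A_U$ consist of the functions that vanish on all solutions of the equations inside $U$. A term of $\mathcal A_U$ is *$U$-irreducible* if it is not the largest term of any member of $I_U$. Let $R_U$ be the linear projection of $\mathcal A_U$ onto the span of these terms, with kernel $I_U$.

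We claim that
$$R_U=R_W\ \text{ on }\mathcal A_W\qquad\text{if }W\subseteq U\text{ is closed and }|U|\le s_0.\tag{9}$$
The substitution of Lem. 13 maps $I_U$ into $I_W$ and fixes $\mathcal A_W$. It sends every term outside $\mathcal A_W$ to a combination of terms of strictly smaller weight. So if a term of $\mathcal A_W$ is the largest term of some member of $I_U$, it is also the largest term of some member of $I_W$. Thus $W$-irreducible terms are $U$-irreducible. Together with $I_W\subseteq I_U$, this gives (9).

For a term $\tau$, define $R(\tau)=R_{\operatorname{cl}(\operatorname{supp}\tau)}(\tau)$, and extend $R$ linearly. By (9), $R=R_U$ on $\mathcal A_U$ for every closed $U$ with $|U|\le s_0$. Lem. 12 now gives three properties.

1. $R(1)=1$, because the empty set is closed.
2. $R(u_i\cdot v_j-y_{ij})=0$ for each edge. To see this, take $U=\operatorname{cl}(\{i,j\})$.
3. If $\tau$ has support of size at most $D$ and $x$ is a variable at a vertex $w$, then $R(x\tau)=R(xR(\tau))$. To see this, take $U=\operatorname{cl}(\operatorname{supp}\tau\cup\{w\})$ and note that $x(\tau-R(\tau))\in I_U$.

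Every polynomial of degree at most $D$ is a combination of terms whose supports have size at most $D$. By properties 2 and 3 and induction, $R$ annihilates every line of a degree-$D$ derivation. By property 1, no such derivation produces $1$. ∎
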